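# SHARP WEIGHTS AND EXCEPTIONAL SAMPLE SIZES FOR EMPIRICAL PROCESSES OF U-STATISTIC STRUCTURE

Claude

*Autonomous unpublished manuscript*

The empirical process of a continuously distributed kernel of order $m\ge2$ is studied under weights that vanish polynomially at one endpoint, possibly much faster than $t^{1/2}$. The weights giving weak convergence for all kernels with prescribed regular bounds on their projection variances are determined exactly. For the weight $t^\beta$, $1/2<\beta<3/4$, continuity of the weighted Gaussian limit implies convergence outside a set of sample sizes meeting only $o(N/\log N)$ of the first $N$ dyadic blocks, and examples show that divergence can occur along any such set. As an application, the critical distribution-free weight for short Euclidean interpoint distances is found to be $t^{3/4}\{\log\log(1/t)\}^{1/2}$.

## 1. Introduction.

Take independent observations $X_1,X_2,\dots$ with law $P$ on a space $S$, and a measurable real kernel $h$ on $S^m$, where $m\ge2$. Write $H_n$ for the empirical distribution function of the values of $h$ at all ordered $m$-tuples of distinct indices up to $n$. We assume that $h(X_1,\dots,X_m)$ has a continuous distribution, and transform it to be uniform on $(0,1)$. Then
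$$Z_n(t)=n^{1/2}\{H_n(t)-t\}$$
converges weakly in the uniform metric to a continuous Gaussian process $W$.

Silverman (1983) proved convergence in the stronger metric $\rho_q(x,y)=\sup|x-y|/q$. His hypotheses force $v=t^{1/2}/q$ to be $o(\{\log(1/t)\}^{-1/2})$. For independent variables and monotone $v$, the exact condition has $\log\log$ in place of $\log$ (Chibisov, 1964; O'Reilly, 1974; Shorack, 1979). Silverman asked whether the gap could be closed, and pointed out that to go below the iterated logarithm one would need further assumptions.

Our purpose is to find how far such assumptions can take the theorem. The natural ones concern variances, since the standard deviation of $W(t)$ is often far smaller than $t^{1/2}$. Suppose it is $O(t^\beta)$, and let $v=t^\beta/q$ be monotone. For $m=2$ and $1/2<\beta\le3/4$, Theorem A shows that the single logarithm is then exactly right and cannot be replaced by the iterated one. The theorem gives an exact test for every order and all regular variance bounds.

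The failure is of an unusual kind. For $q=t^\beta$ with $1/2<\beta<3/4$, Theorem B shows that a kernel whose weighted limit is continuous can misbehave only on a sparse set of sample sizes, and it identifies precisely how large that set can be. It also gives two kernels with the same $W$, of which only one yields convergence. Section 3 treats interpoint distances.

Helmers and Ruymgaart (1988) extended Silverman's application to unbounded scores, and Schneemeier (1993) enlarged his class of weights. A theorem valid for all kernels, however, contains the independent case and cannot pass the Chibisov–O'Reilly boundary. We claim no novelty for the case $s_1=t^{1/2}$ of Theorem A, which reaches that boundary. The general theory of Nolan and Pollard (1988) and Arcones and Giné (1993) reduces convergence to the Donsker property of the first projection and the negligibility of the others. The issue here is when those properties hold. The exponents $1-1/(2k)$ below correspond to the moments of order $2k/(2k-1)$ known for a single U-statistic; see Giné and Zinn (1992). Rare large jumps are a classical obstruction to the central limit theorem in Banach spaces (Ledoux and Talagrand, 1991, Chapter 10), and our examples borrow that mechanism. Limit theorems along sets of logarithmic density one were studied for real sums by Berkes and Dehling (1993). We know of no earlier form of condition (5) or of Theorem B.

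Some conventions are needed. Only the endpoint $0$ is weighted; the other can be studied through $1-h$. A *weight* is a positive function on $(0,1]$ with $q(1)=1$ such that, for some $\delta>0$,
$$q(t)/t^{\delta}\ \text{ is nondecreasing},\qquad q(t)/t^{1-\delta}\ \text{ is nonincreasing}.\tag{1}$$
Up to bounded factors near $0$, this includes every regularly varying function of index in $(0,1)$. Call $q$ *pregaussian* for $h$ if $W(t)/q(t)\to0$ almost surely as $t\to0$; this is what we mean by continuity of the weighted limit. Convergence in $\rho_q$ along an infinite set $\mathcal S$ of sample sizes means that $q$ is pregaussian and $Z_n/q\to W/q$ weakly in the supremum metric along $\mathcal S$. Put $M_\theta(x)=\sup_{0<t\le\theta}|x(t)|/q(t)$. In view of the unweighted theorem, such convergence is equivalent to
$$\lim_{\theta\to0}\ \limsup_{n\in\mathcal S}\ \Pr\{M_\theta(Z_n)>\varepsilon\}=0\quad\text{for all }\varepsilon>0.\tag{2}$$
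Unless specified, $\mathcal S$ contains all $n\ge m$. A kernel is understood to come with its law $P$, and constants $C$ never depend on $n$, $j$ or $t$.

## 2. The main results.

Let $t_j=2^{-j}$, $I_j=(t_{j+1},t_j]$ and $q_j=q(t_j)$ for $j\ge0$. By (1), both $q_j$ and $t_j/q_j$ decrease by a factor of at least $2^\delta$ at each step, and $q_j/2\le q\le q_j$ on $I_j$.

Average $1\{h\le t\}$ over the orderings of its arguments and integrate out $m-k$ of them. The result $G_k(t)$ is a function on $S^k$ with values in $[0,1]$ and mean $t$, nondecreasing and right continuous in $t$. Its $L^2$ norm $\sigma_k(t)$ satisfies $t\le\sigma_1\le\dots\le\sigma_m\le t^{1/2}$. If $B$ is the isonormal Gaussian process on $L^2(P)$, we may take
$$W(t)=m\{B(G_1(t))-tB(1)\},\tag{3}$$
which has variance $m^2\{\sigma_1(t)^2-t^2\}$.

A *profile* is a family $s=(s_1,\dots,s_m)$ of functions of small $t>0$ such that $t\le s_1\le\dots\le s_m=t^{1/2}$, each $s_k/t^{1/2}$ is nondecreasing, and each $s_k/t$ is nonincreasing. Let $\mathcal K(s)$ be the class of kernels with $\sigma_k=O(s_k)$ as $t\to0$ for every $k$. Define
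$$v=s_1/q,\qquad v_j=v(t_j),\qquad J_n=\{j:\ q_j\le n^{-1/2}\le t_j/q_j\}.$$

**THEOREM A.** *Let $s$ be a profile and let $q$ satisfy (1). Then $Z_n$ converges in $\rho_q$ for every kernel in $\mathcal K(s)$ if and only if*
$$\sum_j\exp(-\varepsilon/v_j^2)<\infty\quad\text{for all }\varepsilon>0,\tag{4}$$
$$\sum_{j\in J_n}v_j^2\to0\quad\text{as }n\to\infty,\tag{5}$$
$$t^{k-1}s_k(t)=o(q(t)^k)\quad\text{as }t\to0,\qquad 2\le k\le m.\tag{6}$$
*If $v$ is nondecreasing near $0$, then (4) and (5) together are equivalent to*
$$v(t)^2\left[\log\log(1/t)+\log^+\{t/q(t)^2\}\right]\to0\quad\text{as }t\to0.\tag{7}$$

Condition (4) is a Chibisov–O'Reilly test. Condition (5) has no classical counterpart, because $J_n$ is eventually empty when $q(t)>t^{1/2}$ near $0$. When $s_1=t^\beta$ with $\beta>1/2$, condition (7) says that $v=o(\{\log(1/t)\}^{-1/2})$.

For an individual kernel, the analogue of (6) is
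$$t^{k-1}\sigma_k(t)=o(q(t)^k),\qquad 2\le k\le m.\tag{8}$$
Since $\sigma_k\le t^{1/2}$, *every* kernel satisfies (8) if $t^{3/4}=o(q(t))$. Call a set of integers *thin* if it meets only $o(N/\log N)$ of the blocks $[2^d,2^{d+1})$, $d\le N$. In particular, a thin set has logarithmic density zero.

**THEOREM B.** *Let $q$ satisfy (1).*

(a) *If a kernel satisfies (8) and $q$ is pregaussian for it, then $Z_n$ converges in $\rho_q$ along the complement of a thin set.*

(b) *Suppose that $q(t)/t^\beta$ is nondecreasing for some $\beta>1/2$, and that $t^{1-1/(2m)}=o(q(t))$. For every infinite thin set $\mathcal E$ there are symmetric kernels $h$ and $h'$ of order $m$, satisfying (8) and having the same limit $W$, with the following properties. For $h'$, the process $Z_n$ converges in $\rho_q$, so that $q$ is pregaussian for both. For $h$,*
$$\sup_t|Z_n(t)|/q(t)\to\infty\quad\text{in probability along }\mathcal E.$$

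Thus, under (8), convergence along one subsequence implies convergence outside a thin set, and "thin" cannot be improved. For the weights in (b), no criterion involving only $W$ can decide convergence along the full sequence. The examples also violate the bound $M_1(Z_n)=O_p(1)$, which is the estimate Silverman uses for GL-statistics.

The exponents in Theorem B are best possible. Every kernel has $\Pr\{H_n(t)>0\}\le n^mt$. At $t=n^{-m}/2$ this gives
$$\Pr\left\{\frac{|Z_n(t)|}{q(t)}\ge\frac{t^{1-1/(2m)}}{2q(t)}\right\}\ge\frac12.\tag{9}$$
By (1) and (2), no kernel of order $m$ can converge unless $t^{1-1/(2m)}=o(q(t))$. Next take $h=x_1+x_2$ modulo $1$, with uniform observations, regarded as a kernel of any order $m\ge2$. Here $W=0$, but (9) applies with $m=2$. For $q=t^\beta$ with $\beta\ge3/4$, no subsequence converges.

To prepare for the proofs, write $\nu_nf=n^{-1/2}\sum_{i\le n}\{f(X_i)-Ef\}$ and
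$$Z_n=L_n+R_n,\qquad L_n(t)=m\,\nu_nG_1(t).$$
For $t\in I_j$ put $f_t=G_1(t)/q_j$, and set
$$F_j=f_{t_j},\qquad u_j=\|F_j\|_2,\qquad x_j=n^{1/2}t_j/q_j=n^{1/2}EF_j.$$
For $F\ge0$ define
$$\lambda_n(F)=E\min(n^{-1/2}F^3,\ n^{1/2}F)\le EF^2.$$
Proposition 1, proved later, shows that $R_n$ is negligible under (8), and that $L_n$ satisfies (2) whenever
$$\sum_j e^{-\varepsilon/u_j^2}<\infty\ \text{ for all }\varepsilon>0,\qquad \lim_{j_0\to\infty}\limsup_{n\to\infty}\sum_{j\ge j_0}\lambda_n(F_j)=0.\tag{10}$$

The examples for both theorems come from one construction. Let $X_i=(Y_i,V_i)$ be uniform on $[0,1)^2$, with addition modulo $1$. Fix $1\le k<m$. For $j\ge1$, choose numbers $a_j\ge0$ and Borel sets $A_j\subset[0,1)$ of measure $p_j$ such that
$$a_jp_j\le t_j/2,\qquad \sum_j a_j1_{A_j}\le1/2.\tag{11}$$
Any $a_j$ not specified is zero. Put $\xi_j=a_j(1_{A_j}-p_j)$.

Let $\mu_y$ spread mass $t_j/2+\xi_j(y)$ uniformly over $I_j$ for each $j\ge1$, and the rest of a unit mass uniformly over $I_0$. By (11) this is a probability measure, and its average over $y$ is uniform. Let $\mu$ be the average of $\mu_{Y_K}$ over the $k$-subsets $K$ of $\{1,\dots,m\}$, where $Y_K=\sum_{i\in K}Y_i$. Define $h$ to be the quantile function of $\mu$ evaluated at $V_1+\dots+V_m$.

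Given all the $Y_i$ and at most $m-1$ of the $V_i$, the law of $h$ is $\mu$. Hence $h$ is symmetric and uniformly distributed, and for $l<m$,
$$G_l(t)=t+\binom mk^{-1}\sum_{K\subset\{1,\dots,l\}}\ \sum_i\xi_i(Y_K)\,c_i(t).\tag{12}$$
Here $c_i$ is the uniform distribution function on $I_i$ minus that on $I_0$. It follows that $\sigma_l(t)=t$ for $l<k$, and that
$$\sigma_l(t_j)\le t_j+\sum_{i\ge j}\|\xi_i\|_2,\qquad l<m,\ j\ge1.\tag{13}$$
The monotonicity properties of a profile now show that $h\in\mathcal K(s)$ provided $a_j^2p_j\le s_k(t_j)^2$ for large $j$. When $k=1$ we also have $L_n(t_j)-L_n(t_{j+1})=\nu_n\xi_j$. In that case, if any of $Y_1,\dots,Y_n$ lies in $A_j$, then
$$L_n(t_j)-L_n(t_{j+1})\ge n^{-1/2}a_j(1-np_j).\tag{14}$$

**PROOF OF THEOREM A.** *Sufficiency.* A kernel in $\mathcal K(s)$ has $u_j\le Cv_j$, so (6) gives (8) and (4) gives the first half of (10). Let $\bar u=\sup_{j\ge j_0}u_j$, which tends to zero as $j_0\to\infty$. Each $j\ge j_0$ falls under at least one of three cases.

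- If $j\in J_n$, use $\lambda_n(F_j)\le u_j^2$.
- If $n^{1/2}q_j>1$, use $F_j\le1/q_j$ to get $\lambda_n(F_j)\le\bar u^2/(n^{1/2}q_j)$.
- If $x_j<1$, use $\lambda_n(F_j)\le\min(\bar u^2,x_j)\le\bar u x_j^{1/2}$.

The last two cases give geometric series. Thus
$$\sum_{j\ge j_0}\lambda_n(F_j)\le C\sum_{j\in J_n}v_j^2+C(\bar u^2+\bar u),$$
and (5) completes the verification of (10). Proposition 1 gives convergence.

*Necessity of (6).* The class $\mathcal K(s)$ is nonempty, so (9) settles $k=m$. Suppose (6) fails for some $2\le k<m$. Then $t_j^{k-1}s_k(t_j)\ge cq_j^k$ for some $c>0$ and infinitely many $j$. For these $j$, use the construction with
$$a_j=\frac{s_k(t_j)^2}{2t_j}\le\frac12,\qquad p_j=\frac{t_j^2}{s_k(t_j)^2}\le c^{-2}(t_j/q_j)^{2k}.$$
The $p_j$ are summable, so after discarding finitely many $j$ we can take the $A_j$ disjoint. Then (11) holds and $h\in\mathcal K(s)$.

Since $a_jp_j=t_j/2$, we have $\mu_y(I_j)=0$ for $y\notin A_j$. Let $n=\lfloor(2p_j)^{-1/k}\rfloor$. With probability at least $1/2$, no sum of $k$ of the variables $Y_1,\dots,Y_n$ lies in $A_j$. On that event $H_n$ almost surely gives no mass to $I_j$, and
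$$|Z_n(t_j)-Z_n(t_{j+1})|=n^{1/2}t_j/2\ge c'q_j$$
for a constant $c'>0$. Hence (2) fails.

*Necessity of (4).* Take $k=1$ and, for large $j$, let $a_j=1/2$ and $p_j=s_1(t_j)^2\le t_j$, with the $A_j$ disjoint. Again (11) holds and $h\in\mathcal K(s)$. By (3) and (12),
$$2\{W(t_j)-W(t_{j+1})\}/q_j=v_j\zeta_j-(p_j/q_j)B(1),$$
with independent standard normal $\zeta_j$. If $q$ is pregaussian, then $v_j\zeta_j\to0$ almost surely. By the Borel–Cantelli lemmas this is equivalent to (4).

*Necessity of (5).* We may now assume (4) and (6), so that $v_j\to0$. The sets $J_n$ are finite and move off to infinity. If (5) fails, choose a sequence of $n$ along which they are disjoint and $\sum_{J_n}v_j^2\ge c>0$. Take $k=1$ and, for these $n$ and $j\in J_n$, put
$$a_j=n^{1/2}q_j/2,\qquad p_j=v_j^2/n.$$
The two inequalities defining $J_n$ give
$$a_j\le1/2,\qquad a_jp_j\le v_j^2t_j/2,\qquad p_j\le v_j^2(t_j/q_j)^2.$$
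After dropping finitely many $n$, we can therefore satisfy (11) with disjoint $A_j$. Also $a_j^2p_j=s_1(t_j)^2/4$, so $h\in\mathcal K(s)$.

With probability at least $1-e^{-c}$, some $Y_i$ with $i\le n$ lies in some $A_j$ with $j\in J_n$. The increment in (14) is then at least $q_j(1-v_j^2)/2$. Thus (2) fails for $L_n$, and by Proposition 1(a) it fails for $Z_n$.

*The form (7).* Let $v_j$ be eventually nonincreasing. A convergent series with decreasing terms has terms $o(1/j)$, so (4) implies $v_j^2\log j\to0$. The converse is clear.

Put $\ell_j=\log_2^+(t_j/q_j^2)$. If $i=\min J_n$ and $j\in J_n$, then $q_i\le t_j/q_j\le2^{-\delta(j-i)}t_i/q_i$. The sum in (5) is therefore at most $(1+\ell_i/\delta)v_i^2$.

Conversely, given $j$, take $n=\lceil(q_j/t_j)^2\rceil$. Every $i$ with $0\le j-i\le\ell_j-1$ belongs to $J_n$, because
$$q_i\le2^{j-i}q_j\le t_j/(2q_j)\le n^{-1/2}\le t_i/q_i.$$
Such $i$ exceed $2\delta j$ by (1), so for large $j$ the sum is at least $(\ell_j-1)v_j^2$. Hence, given (4), condition (5) is equivalent to $\ell_jv_j^2\to0$. Finally, $v\le v_j$ on $I_j$, and the bracket in (7) varies by a bounded amount there. □

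**PROOF OF THEOREM B.** Part (a) follows from Propositions 1(a) and 2 below. For (b), the idea is to devote many scales $j$, each of very small variance, to a single block of sample sizes.

Let $\mathcal D$ be the set of $d$ for which $[2^d,2^{d+1})$ meets $\mathcal E$. Since $\mathcal E$ is thin, there is a nondecreasing sequence $b_d\to\infty$ with $1\le b_d\le\log d$ for large $d$ and
$$b_d^4\,(\log d)\,\#(\mathcal D\cap[0,d])=o(d).$$
Go through the $d\in\mathcal D$ with $d\ge d_0$ in increasing order. Allocate to $d$ the set $\Lambda_d$ of the first $\lceil b_d^4\log d\rceil$ unallocated integers that are at least $d$. Only $o(d)$ integers have been allocated after this step, so $j=d+o(d)$ uniformly for $j\in\Lambda_d$.

For $h$, use the construction with $k=1$, with sets $A_j$ that are independent under Lebesgue measure, and with
$$a_j=b_d2^{d/2}q_j,\qquad p_j=\frac{2^{-d}}{b_d^3\log d},\qquad j\in\Lambda_d.$$
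Then
$$w_j:=q_j^{-2}E\xi_j^2\le\frac1{b_d\log d}=o(1/\log j).$$
For $h'$, use the same indices and independent sets $A_j'$, with $a_j'=2^{j/2}q_j$ and with $p_j'\le1/2$ determined by $p_j'(1-p_j')=2^{-j}w_j$.

Because $q_j\le2^{-\beta j}$, both choices satisfy
$$a_j\le2^{(1/2-\beta+o(1))j},\qquad a_jp_j\le2^{(-1/2-\beta+o(1))j}.$$
As $\beta>1/2$, condition (11) holds for both when $d_0$ is large.

In each construction the $\xi_j$ are independent with variances $w_jq_j^2$. By (12), the two kernels have the same limit $W$. By (13), both have
$$\sigma_l(t_j)=o\{q_j(\log j)^{-1/2}\},\qquad l<m.$$
This gives the first half of (10). Since $t\le q(t)$, it also gives (8) for orders below $m$. At order $m$, condition (8) follows from the hypothesis on $q$.

Consider $h$, with $n\in[2^d,2^{d+1})$ and $d\in\mathcal D$ large. The events $\{Y_i\in A_j\}$, for $i\le n$ and $j\in\Lambda_d$, are independent, and their probabilities sum to at least $b_d$. With probability at least $1-e^{-b_d}$ one of them occurs. Since $np_j\le2/\log d$, the increment in (14) is then at least $b_dq_j/2$, and $M_1(L_n)\ge b_d/4$. Proposition 1(a) now gives the asserted divergence.

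For $h'$ we have $F_j\le t_j/q_j+\widetilde F_j$, where
$$\widetilde F_j=q_j^{-1}\sum_{i\ge j}a_i'1_{A_i'}\le C2^{j/2},\qquad E\widetilde F_j=o(2^{-j/2}).$$
The first bound uses the monotonicity of $q/t^\beta$, and the second uses $p_i'\le2^{1-i}w_i$. In particular $E\widetilde F_j^3=o(2^{j/2})$. The functional $\lambda_n$ is monotone and satisfies $\lambda_n(F+F')\le8\lambda_n(F)+8\lambda_n(F')$. Hence
$$\lambda_n(F_j)\le8(t_j/q_j)^2+\varepsilon_j\min\{(2^j/n)^{1/2},\,(n/2^j)^{1/2}\},$$
where $\varepsilon_j\to0$ does not depend on $n$. Summing gives the second half of (10), and Proposition 1 gives convergence for $h'$. □

We turn to the two propositions used above.

**PROPOSITION 1.** *Let $q$ satisfy (1).* (a) *Under (8), $EM_1(R_n)\to0$.* (b) *Under (10), condition (2) holds for $L_n$.*

**PROOF.** Two known inequalities are needed. For a function $\phi$ on $S^k$, let $U_n\phi$ be its U-statistic and let $\pi_k\phi=(\delta_{x_1}-P)\otimes\dots\otimes(\delta_{x_k}-P)\phi$. The first lemma is a simple case of the maximal inequalities for degenerate U-processes (compare Sherman, 1994), and we include a proof.

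**LEMMA 1.** *If the functions $\phi_t\ge0$ on $S^k$ are nondecreasing and right continuous in $t\le\tau$, then*
$$E\sup_t|U_n\pi_k\phi_t|\le C_kn^{-k/2}\|\phi_\tau\|_2.$$

**PROOF.** By decoupling (de la Peña and Giné, 1999, Theorem 3.1.1), we may use an independent sample in each argument, at the cost of a factor depending on $k$. Symmetrizing each sample in turn bounds the left side by $C_kn^{-k}E\sup_t|\eta(t)|$, where
$$\eta(t)=\sum\epsilon^1_{i_1}\cdots\epsilon^k_{i_k}\,\phi_t(X^1_{i_1},\dots,X^k_{i_k})$$
and the $\epsilon$'s are independent signs. Let $Q(t)$ be the sum of the squares of the terms.

Condition on the samples. Khinchin's inequality, applied $k$ times, and the bound $(b-a)^2\le b^2-a^2$ for $0\le a\le b$ give
$$E_\epsilon|\eta(t)-\eta(t')|^4\le C_k|Q(t)-Q(t')|^2.$$
This remains true with an initial point adjoined at which $\eta=Q=0$. Theorem 12.2 of Billingsley (1968) then yields $\Pr_\epsilon\{\sup|\eta|>x\}\le C_kQ(\tau)^2/x^4$, so $E_\epsilon\sup|\eta|\le C_kQ(\tau)^{1/2}$. Finally, $EQ(\tau)\le n^k\|\phi_\tau\|_2^2$. □

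The second lemma is the Fuk–Nagaev inequality of Einmahl and Li (2008, Theorem 4 of the arXiv version), taken with fourth moments.

**LEMMA 2.** *Suppose that the members $g$ of a countable class satisfy $|g|\le D$ and $\|g\|_2\le r$, and that $E\sup_g|\nu_ng|\le\varepsilon$. Then*
$$\Pr\{\sup_g|\nu_ng|>3\varepsilon\}\le\exp\{-\varepsilon^2/(3r^2)\}+C\varepsilon^{-4}n^{-1}ED^4.$$

To prove (a), use the Hoeffding decomposition
$$R_n(t)=\sum_{k=2}^m\binom mk n^{1/2}U_n\pi_kG_k(t).$$
The function $\pi_kG_k(t)$ is a signed sum of $2^k$ nonnegative functions, each nondecreasing in $t$ and of mean $t$. Thus $E\sup_{t\le t_j}|U_n\pi_kG_k(t)|\le2^kt_j$. Together with Lemma 1, this gives
$$E\sup_{t\in I_j}\frac{n^{1/2}|U_n\pi_kG_k(t)|}{q(t)}\le C\min(x_j,\ e_jx_j^{1-k}),\qquad e_j=\frac{t_j^{k-1}\sigma_k(t_j)}{q_j^k}.$$
The $x_j$ decrease at least geometrically. Splitting the sum at $x_j=z^{1/k}$ therefore gives
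$$\sum_j\min(x_j,\ zx_j^{1-k})\le Cz^{1/k},\qquad z>0,\ k\ge2.\tag{15}$$
So the intervals with $j\ge j_0$ contribute at most $C\sup_{j\ge j_0}e_j^{1/k}$, uniformly in $n$. By (8) this is small for large $j_0$. Each of the remaining terms tends to zero as $n\to\infty$, which proves (a).

For (b), fix $\varepsilon>0$ and split $f_t$, $t\in I_j$, according to whether $F_j\le n^{1/2}$. The part on $\{F_j>n^{1/2}\}$ has an empirical process with expected supremum at most $2\lambda_n(F_j)$. For the other part, Lemma 1 bounds the expected supremum by $Cu_j$, which is below $\varepsilon$ for large $j$. Lemma 2 and Markov's inequality give
$$\Pr\{\sup_{t\in I_j}|\nu_nf_t|>4\varepsilon\}\le\exp\{-\varepsilon^2/(3u_j^2)\}+C_\varepsilon\lambda_n(F_j).$$
Sum over $j\ge j_0$, and use (10) and the bound $M_\theta(L_n)\le2m\sup_{t\le\theta}|\nu_nf_t|$. □

**PROPOSITION 2.** *If $q$ satisfies (1) and is pregaussian for $h$, then (2) holds for $L_n$ along the complement of a thin set.*

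**PROOF.** We use Sudakov's inequality and the summation of truncated moments over geometric sample sizes. Both devices are familiar from the law of the iterated logarithm (Ledoux and Talagrand, 1991, Chapter 8; Einmahl and Li, 2008). The point here is that only $O(N)$ intervals $I_j$ matter when $2^N\le n<2^{2N}$, and a single function will control all of them.

Restrict $t$ to the rationals, which does not affect the suprema. Put
$$\gamma_j=E\sup_{t\le t_j}|B(f_t)|.$$
By (3) and the hypothesis, $B(f_t)$ is almost surely bounded and tends to zero as $t\to0$. A bounded Gaussian process has an integrable supremum, so $\gamma_j\to0$. Also $u_j\le C\gamma_j$.

Let $\mathcal N(r)$ be the least size of an $r$-net of $\{f_t\}$ in $L^2(P)$, chosen from within that class. By Sudakov's inequality (Ledoux and Talagrand, 1991, Theorem 3.18), the part with $t\le t_j$ has a net of size at most $\exp(C\gamma_j^2/r^2)$. Each of the other intervals $I_i$ needs at most $1+u_i^2/r^2$ points, since $\|f_t-f_{t'}\|_2^2\le\|f_t\|_2^2-\|f_{t'}\|_2^2$ for $t'<t$ in $I_i$. Hence $r^2\log\mathcal N(r)\to0$ as $r\to0$.

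Let $N$ run through the large powers of $2$. We can choose $r=r_N$ with $r^2\log N\to0$, and an $r$-net $\mathcal G$ with at most $N^{1/10}$ members. Write $f^*$ for a member of $\mathcal G$ within distance $r$ of $f$. Define
$$j_1=\lceil2N/\delta\rceil,\qquad\Phi=\max_{g\in\mathcal G}g,\qquad D_j=|F_j-F_j^*|,$$
$$\Psi=\Big(N^{1/2}\Phi^2+\sum_{j\le j_1}D_j^2\Big)^{1/2}.$$
Then $E\Psi^2\le CN^{3/5}+CNr^2$. We may therefore write $E\Psi^2=\kappa_N^2N/\log N$, where $\kappa_N\to0$. Moreover,
$$\sum_d\lambda_{2^d}(\Psi)=E\Big[\Psi^2\sum_d\min(2^{-d/2}\Psi,\ 2^{d/2}/\Psi)\Big]\le CE\Psi^2.$$

Discard each block $[2^d,2^{d+1})$ with $N\le d<2N$ and $\lambda_{2^d}(\Psi)>\kappa_N$. There are at most $C\kappa_NN/\log N$ of these, so the union of the discarded blocks over all $N$ is thin. From now on $n\to\infty$ outside this union, and $N$ is determined by $2^N\le n<2^{2N}$. Then
$$\lambda:=\lambda_n(\Psi)\le2^{1/2}\kappa_N\to0.$$

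The intervals with $j>j_1$ are negligible, since
$$\sum_{j>j_1}E\sup_{t\in I_j}|\nu_nf_t|\le2\sum_{j>j_1}x_j\le C2^{-N}.$$
Fix $\varepsilon>0$ and a large $j_0$. Let $T=\bigcup_{j_0\le j\le j_1}I_j$ and $A=\{\Psi\le n^{1/2}\}$. For $t\in T$, write
$$f_t=f_t1_{A^c}+f_t^*1_A+(f_t-f_t^*)1_A.\tag{16}$$
On $I_j$ we have $0\le f_t\le F_j\le\Phi+D_j\le2\Psi$. The first term therefore satisfies
$$E\sup_T|\nu_n(f_t1_{A^c})|\le4\lambda\to0.\tag{17}$$

The second term is indexed by the finite set $\mathcal G'=\{f_t^*:t\in T\}$. Let $\Gamma$ be the centered Gaussian vector with the covariance of $(g1_A)_{g\in\mathcal G'}$. Following Chatterjee (2005), we apply Lindeberg's replacement argument to a smooth maximum:
$$\chi(x)=b^{-1}\log\sum_{g\in\mathcal G'}(e^{bx_g}+e^{-bx_g}),\qquad b=N^{1/4}.$$
This differs from $\|x\|_\infty$ by at most $b^{-1}\log(2N)$, and its third derivative in direction $y$ is bounded by $8b^2\|y\|_\infty^3$. Replacing the $n$ summands one at a time by Gaussian ones thus changes $E\chi$ by at most
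$$Cb^2n^{-1/2}\{E(\Phi^31_A)+E\|\Gamma\|_\infty^3\}\le CN^{-1/4}\lambda+CN2^{-N/2}\to0.$$

The map $g\mapsto g1_A-E(g1_A)$ is a linear contraction of $L^2(P)$. So the covariance matrix of $\Gamma$ is dominated by that of $(B(g))_{g\in\mathcal G'}$, and Jensen's inequality gives $E\|\Gamma\|_\infty\le E\max_{\mathcal G'}|B(g)|$. Each $g\in\mathcal G'$ is within $r$ of some $f_t$ with $t\le t_{j_0}$. The last expectation is therefore at most $\gamma_{j_0}+Cr(\log N)^{1/2}$. We conclude that
$$E\sup_T|\nu_n(f_t^*1_A)|\le\gamma_{j_0}+o(1).\tag{18}$$

For $t\in I_j\subset T$, the third term of (16) has $L^2$ norm at most $r$ and envelope $(\Phi+D_j)1_A$. By Lemma 1 and (18), the expected supremum of its empirical process over $I_j$ is at most $Cu_j+\gamma_{j_0}+o(1)$. This is below $\varepsilon$, uniformly in $j$, once $j_0$ and $n$ are large. The definition of $\Psi$ gives $\sum_{j\le j_1}(\Phi+D_j)^4\le C\Psi^4$, and $n^{-1}E(\Psi^41_A)\le\lambda$. Applying Lemma 2 on each $I_j$ and summing, we get
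$$\Pr\{\sup_T|\nu_n((f_t-f_t^*)1_A)|>3\varepsilon\}\le CNe^{-\varepsilon^2/(3r^2)}+C_\varepsilon\lambda\to0.\tag{19}$$

By (17)–(19), along the retained sample sizes,
$$\limsup_n\ \Pr\{\sup_{t\le t_{j_0}}|\nu_nf_t|>5\varepsilon\}\le\gamma_{j_0}/\varepsilon.$$
Letting $j_0\to\infty$ finishes the proof. □

## 3. An application to interpoint distances.

Let $P$ be a law on $\mathbb R^d$ for which $|X_1-X_2|$ has a continuous distribution function $H$, and take $h(x,y)=H(|x-y|)$. Small values of $t$ then correspond to short distances. For this kernel, the exponent $1/2$ in Silverman's theorem can be raised to $3/4$ at the lower endpoint, with no further assumption on $P$.

**THEOREM C.** *Fix $d\ge1$ and let $q$ satisfy (1). For the distance kernel, $Z_n$ converges in $\rho_q$ for every $P$ with continuous $H$ if and only if*
$$\sum_j\exp(-\varepsilon q_j^2/t_j^{3/2})<\infty\quad\text{for all }\varepsilon>0.\tag{20}$$
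*If $t^{3/4}/q(t)$ is nondecreasing near $0$, this is equivalent to $t^{3/4}\{\log\log(1/t)\}^{1/2}=o(q(t))$.*

**PROOF.** For $0<t<1$, let $r$ be the largest solution of $H(r)=t$. The value of $G_1(t)$ at $x$ is the mass of the ball of radius $r$ about $x$. Partition $\mathbb R^d$ into congruent cubes of diameter $r$. A cube of mass $p$ has $p^2\le H(r)=t$, and each ball meets a bounded number of cubes. Hence $G_1(t)\le Ct^{1/2}$.

Put $e_j=t_j^{3/2}/q_j^2$. Since $EG_1(t)=t$, we obtain
$$u_j^2\le Ce_j,\qquad\lambda_n(F_j)\le C\min(x_j,\ e_j^2/x_j).$$
Under (20) we have $e_j\to0$, so (8) holds, and (10) follows from (20) and (15). Proposition 1 gives convergence.

For necessity it is enough to work on a line. For $j\ge0$, let $r_j=2^{-j^2}$ and $A_j=[3j,3j+r_j]$. Let $P$ spread mass $p_j=c\,2^{-j/2}$ uniformly over $A_j$, where $c=1-2^{-1/2}$. Put $\tau_j=H(r_j)$. For $j\ge1$, almost surely,
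$$0\le G_1(\tau_j)-\sum_{i\ge j}p_i1_{A_i}\le2r_j/r_{j-1}=4^{1-j}.$$
Thus $\tau_j=2c^2t_j+O(4^{-j})$, which is at most $t_j$ for large $j$. By (3),
$$W(\tau_j)-W(\tau_{j+1})=2c^{3/2}t_j^{3/4}\zeta_j+\omega_j,$$
where the $\zeta_j$ are independent standard normal variables and $E|\omega_j|\le Ct_j$. Since $\sum t_j/q_j<\infty$, we have $\omega_j/q_j\to0$ almost surely. If $q$ is pregaussian, it follows that $e_j^{1/2}\zeta_j\to0$ almost surely, which is equivalent to (20). The monotone form follows as in Theorem A. □

The proof shows that all these distance kernels lie in $\mathcal K(t^{3/4},t^{1/2})$. For that class as a whole, Theorem A requires a single logarithm. The iterated logarithm suffices for distances because the bound $G_1(t)\le Ct^{1/2}$ excludes the jumps used to prove the necessity of (5).
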